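# When Cross-Entropy Learns Data Modes: Exact Emergence Times and an Exponential Delay in the Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared loss, a two-layer linear network initialized at scale $\varepsilon$ learns a data mode of strength $\sigma$ at time $\log(1/\varepsilon)/\sigma$. For cross-entropy with step-imbalanced classes, it has been shown only that the majority mode comes first, and only under Hadamard initialization. First, we determine all three emergence times, for any numbers of majority and minority classes, whenever the majority block of the initialization has a transitive symmetry. This covers Hadamard initialization and, with two majority classes, almost every initialization. Second, we show that with three or more majority classes almost every initialization follows a different schedule. Third, on an open set of initializations, the labels are fitted in time $O(\log(1/\varepsilon))$ while one singular value stays negligible until time $\exp(\varepsilon^{-c})$. With two majority classes and one class of intermediate size, this delay has probability tending to one under wide Gaussian initialization.

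## 1 Introduction

Linear networks trained with mean-squared error (MSE) from small weights acquire the singular modes of the data one at a time (Saxe et al., 2014; Gidel et al., 2019). The theory is quantitative: each mode appears at an explicit multiple of $L:=\log(1/\varepsilon)$, where $\varepsilon$ is the scale of the initial weights.

Anonymous (2026) began the corresponding study for cross-entropy (CE), in the unconstrained features model (UFM) with step-imbalanced classes. These data have a majority, a majority–minority and a minority mode. Their emergence theorem for gradient flow (Thm. 6 there) states that the majority mode appears first. It assumes a balanced Hadamard initialization, equally many majority and minority classes, and a number of classes that is a power of two. They leave open the order of the other two modes, and whether small random initialization behaves in the same way.

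We answer both questions for emergence times. Our contributions are as follows:

- **The complete schedule.** If the majority block of the initialization has a transitive symmetry, the three modes appear at times $L/\sqrt R$, $\tau_0L$ and $L$, where $R$ is the imbalance ratio (Thm. 1). The constant $\tau_0$ is explicit, smaller than one, and larger than its MSE counterpart. No balancedness or Hadamard structure is needed.
- **Generic initialization.** With two majority classes, this schedule holds almost surely. With three or more it fails almost surely, because the majority–minority mode appears together with the majority mode (Thm. 2).
- **An exponential delay.** The flow can fit all labels with one singular value missing. That singular value then stays negligible until time $\exp(\varepsilon^{-c})$ (Thm. 3).

**Closely related work.** Zhao & Thrampoulidis (2026) give the MSE emergence times for step imbalance. Garrod et al. (2025) introduced Hadamard initialization for balanced classes, and showed that unfavorable initial spectra cause long CE plateaus. In our setting the imbalance creates the plateau, starting from modes that all have the same order in $\varepsilon$. Low-rank configurations that fit all labels are studied by Jiang et al. (2023) under a width constraint, and by Garrod et al. (2026) as an effect of depth.

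Several of our tools have precedents. Limit trajectories leaving the origin appear in Li et al. (2021) and Jacot et al. (2021). Pesme & Flammarion (2023) compute jump times in diagonal networks by accumulating growth over successive plateaus. Lemma 3 adapts the smoothed-margin argument of Lyu & Li (2020), and Lemma 7 uses asymptotic integration in the manner of Hartman & Wintner (1955). We prove the versions we need.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $s_r(\cdot)$ for the $r$-th largest singular value. The orthogonal projector onto a subspace $F$ is $\Pi_F$. Constants $c,C>0$ may change between lines and do not depend on $\varepsilon$ or $t$.

## 2 Problem Setup and Background

**Data.** *Step-imbalanced* data have $m\ge2$ majority classes with $R>1$ examples each, and $k\ge1$ minority classes with one example each. In Thm. 3(b) we add one *intermediate* class with $\nu$ examples, $1<\nu<R$. There are $K$ classes, of sizes $n_j$, and $n$ examples, with labels $y_i$. Let $Y$ be the one-hot matrix and $\widehat Z=(I-\frac1K\mathbf 1\mathbf 1^\top)Y$ the simplex-encoding label (SEL) matrix.

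The nonzero singular values of $\widehat Z$ are $\sqrt R$ (multiplicity $m-1$), $1$ (multiplicity $k-1$), and the positive roots of
$$\sum_{j}\frac1{n_j-\sigma^2}=0.\tag{1}$$
The first two correspond to zero-sum vectors on the majority and on the minority classes. A root $\sigma$ has left singular vector proportional to $(1/(n_j-\sigma^2))_j$, and exactly one $\sigma^2$ lies between any two consecutive class sizes.

Let $\sigma_0$ be the largest root of (1). Let $\sigma_*$ be the largest root after the majority sizes are replaced by zero. For step imbalance,
$$\sigma_0=\sqrt{(kR+m)/K},\qquad \sigma_*=\sqrt{m/K}.$$

**Gradient flow (GF).** The UFM (Mixon et al., 2020) has classifiers $W\in\mathbb R^{K\times d}$ with rows $w_j$, and features $H\in\mathbb R^{d\times n}$ with columns $h_i$. We take $d\ge K$. Let $Z=WH$, let $P$ be its columnwise softmax, and let $\mathcal L=-\sum_i\log P_{y_ii}$. With $G=Y-P$, GF reads
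$$\dot\Theta=\mathcal G\Theta,\qquad \Theta=\begin{pmatrix}W\\H^\top\end{pmatrix},\qquad \mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.\tag{2}$$
We fix a *direction* $\Theta_0$, set $\Theta(0)=\varepsilon\Theta_0$, and let $\varepsilon\to0$. The initial logits have scale $\varepsilon^2$.

**Emergence times.** Let $\Pi_+,\Pi_0,\Pi_-$ project onto the left singular spaces of $\widehat Z$ for $\sqrt R,\sigma_0,1$. Define
$$T_\bullet(\eta)=\inf\{t:\|\Pi_\bullet Z(t)\|\ge\eta\},\qquad \bullet\in\{+,0,-\}.$$
Under Hadamard initialization, these are the hitting times of Anonymous (2026).

**Initial directions.** At the origin $G=\widehat Z$, and we denote the corresponding $\mathcal G$ by $\mathcal G_0$. Let $\Xi_+,\Xi_0,\Xi_-$ be the columnwise projections of $\Theta_0$ onto the eigenspaces of $\mathcal G_0$ for $\sqrt R,\sigma_0,1$.

We call $\Theta_0$ *nondegenerate* if $\Xi_++\Xi_0+\Xi_-$ has the maximal rank $m+k-1$. We call it *aligned* if the Gram matrix of the $m$ majority classifier rows of $\Xi_+$ is invariant under a transitive permutation group.

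Almost every direction is nondegenerate, and for $m=2$ every direction is aligned. A positive Hadamard initialization has both properties, since its Gram entries depend only on the XOR of their indices.

## 3 Technical Tool: Comparing Trajectories at Large Logits

Once the majority classes are fitted, the weights diverge, and so does the Lipschitz constant of (2). The next lemma replaces that constant by the residual.

**Lemma 1 (Comparison).** *Two trajectories with difference $\Delta=\Theta-\widetilde\Theta$ satisfy*
$$\tfrac12\tfrac{d}{dt}|\Delta|^2+|G-\widetilde G|^2\le\tfrac12\langle(\mathcal G+\widetilde{\mathcal G})\Delta,\Delta\rangle.\tag{3}$$
*On an interval starting at $t_0$, let $\varrho>0$ satisfy $\dot\varrho=\lambda(t)\varrho$, with $\lambda\ge\lambda_0>0$ and $\varrho^2\le\lambda_0/4$. Suppose that, for some functions $f,g$,*
$$|\Delta(t_0)|\le\varrho(t_0),\qquad \langle\widetilde{\mathcal G}\Delta,\Delta\rangle\le\lambda|\Delta|^2+f^2-g^2,\qquad \int f^2/\varrho^2\le1.$$
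*Then, on that interval,*
$$|\Delta|\le2\varrho,\qquad \int\frac{|G-\widetilde G|^2+g^2}{\varrho^2}\le4,\qquad \int_{t_0}^t|G-\widetilde G|\le\frac{2\varrho(t)}{\sqrt{\lambda_0}}.$$

Let $\mathcal S\subset\mathbb R^{K+n}$ consist of the vectors unchanged by permuting examples within a class, and by permuting minority classes together with their examples. Decompose $\Theta=\Theta^{\mathcal S}+\Theta^\perp$ columnwise, and call $\Theta$ *symmetric* if $\Theta^\perp=0$. GF preserves symmetry. A symmetric point cannot distinguish the minority classes, and we call $\mathcal L-k\log k$ its *coarse loss*.

**Lemma 2 (Minority contrasts).** *If $\Theta(0)=\varepsilon\Theta_0$, then $e^{-t}|\Theta^\perp(t)|$ is nonincreasing. For every $x\in\mathbb R^d$,*
$$\big|\Theta^\perp(T)x-\varepsilon e^{T\mathcal G_0}\Theta_0^\perp x\big|\le C\varepsilon e^T\Big(\int_0^T|\Theta(t)x|^2dt\Big)^{1/2}.\tag{4}$$

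Thus minority contrasts never grow faster than $e^t$. They attain this rate in feature directions that the earlier modes have left unused. Both lemmas are proved in App. A.

## 4 Gradient-flow Path

### 4.1 Emergence under aligned initialization

Define
$$\tau_0=\frac1{\sqrt R}+\frac1{\sigma_*}\Big(1-\frac{\sigma_0}{\sqrt R}\Big).\tag{5}$$

**Theorem 1 (Complete schedule).** *Consider step-imbalanced data with $m,k\ge2$, and a nondegenerate aligned direction. For every sufficiently small fixed $\eta>0$, as $\varepsilon\to0$,*
$$\frac{T_+(\eta)}L\to\frac1{\sqrt R},\qquad \frac{T_0(\eta)}L\to\tau_0,\qquad \frac{T_-(\eta)}L\to1.$$
*Moreover, $1/\sqrt R<1/\sigma_0<\tau_0<1$. The limits are unchanged if $\|\Pi_\bullet Z\|$ is replaced by $s_r(\Pi_\bullet Z)$ with $r=\operatorname{rank}\Pi_\bullet$.*

See App. D for the proof. Formula (5) reflects two growth rates. The majority–minority weights grow at rate $\sigma_0$ until the majority examples are fitted. Those examples then leave the residual, and the rate drops to $\sigma_*<1$. From then on the minority weights grow faster, but they do not catch up in time.

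For $m=k$,
$$\tau_0=\sqrt2-\frac{\sqrt{R+1}-1}{\sqrt R}.$$
As $R\to\infty$ this tends to $\sqrt2-1$, whereas the MSE value $1/\sigma_0$ tends to zero.

### 4.2 Emergence under generic initialization

For $m=2$, Thm. 1 applies to almost every direction. This includes the case $K=4$, in which Anonymous (2026) compared random and Hadamard initialization numerically. The agreement does not extend to larger $m$.

**Theorem 2 (Simultaneous emergence).** *Consider step-imbalanced data with $m\ge3$ and $k\ge2$. For almost every direction and every sufficiently small fixed $\eta>0$,*
$$T_+(\eta)=\frac L{\sqrt R}+O(1),\qquad T_0(\eta)=\frac L{\sqrt R}+O(1),\qquad T_-(\eta)\ge L-O(\log L).$$
*Moreover, $s_m(Z(T_0(\eta)))\to0$.*

Without alignment, the majority examples have different softmax normalizers. Their forces on the minority classifiers no longer cancel, and they push those classifiers into feature directions that are already in use. The majority–minority mode therefore appears without a new singular value.

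### 4.3 Delayed convergence

Reusing feature directions can remove the residual that the last singular value needs in order to grow. Call a direction *delayed* if there is $c>0$ such that, for all small $\varepsilon$,
$$\mathcal L(\Theta(2L))\le L^{-1/2}\qquad\text{and}\qquad s_{K-1}(Z(t))\le\varepsilon^c\quad\text{for all }t\le\exp(\varepsilon^{-c}).$$

**Theorem 3 (Exponential delay).**

*(a) For all step-imbalanced data with $m\ge3$, the delayed directions contain a nonempty open set.*

*(b) Let $m=2$ and add one intermediate class. If $k=1$, almost every direction is delayed. For every $k$, a direction with independent standard Gaussian entries is delayed with probability tending to one as $d\to\infty$.*

See App. E for the proof. Since $s_{K-1}(\widehat Z)\ge1$, a delayed direction satisfies
$$\Big|\frac{Z(t)}{|Z(t)|}-\frac{\widehat Z}{|\widehat Z|}\Big|\ge\frac1{|\widehat Z|}-o(1)\qquad\text{for }2L\le t\le\exp(\varepsilon^{-c}).$$
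Throughout this interval the labels are fitted, yet the logits stay away from the SEL geometry of Thrampoulidis et al. (2022). Under balanced positive Hadamard initialization, by contrast, the singular values are increasing (Anonymous, 2026, Sec. 5.1). By Thm. 1, all $K-1$ of them then reach $\eta$ by time $(1+o(1))L$.

## 5 Discussion

Spectral initialization gives the typical CE emergence times for step imbalance exactly when there are two majority classes. With more classes, its symmetry prevents the flow from reusing feature directions. This can change the time needed to reach full rank from logarithmic in $1/\varepsilon$ to at least exponential in a power of $1/\varepsilon$.

Two questions remain open. We expect Thm. 3(a) to hold for almost every direction, but we prove it only on an open set. Also, Thm. 2 bounds $T_-$ only from below. That suffices to order the modes, and Prop. 2 supplies the matching upper bound on the open set of Thm. 3(a).

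## References

Anonymous. How cross-entropy learns data modes: Emergence and implicit bias in the unconstrained features model. Submitted to ICLR 2027, 2026.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

C. Garrod, J. P. Keating, and C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.

C. Garrod, J. P. Keating, and C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087, 2026.

G. Gidel, F. Bach, and S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. *NeurIPS*, 2019.

P. Hartman and A. Wintner. Asymptotic integrations of linear differential equations. *American Journal of Mathematics*, 77, 1955.

A. Jacot, F. Ged, B. Şimşek, C. Hongler, and F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.

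J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, and Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023.

Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488, 2023.

A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512, 2022.

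Y. Zhao and C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011, 2026.

## A Basic facts

### A.1 Proof of Lemma 1

With $\bar\Theta=(\Theta+\widetilde\Theta)/2$, we have $\dot\Delta=\frac12(\mathcal G+\widetilde{\mathcal G})\Delta+(\mathcal G-\widetilde{\mathcal G})\bar\Theta$. Since $Z$ is quadratic in $\Theta$,
$$\langle(\mathcal G-\widetilde{\mathcal G})\bar\Theta,\Delta\rangle=\langle G-\widetilde G,Z-\widetilde Z\rangle=-\langle P-\widetilde P,\log P-\log\widetilde P\rangle\le-|G-\widetilde G|^2.$$
This proves (3). Its right side is at most $\langle\widetilde{\mathcal G}\Delta,\Delta\rangle+\frac12|G-\widetilde G|^2+\frac18|\Delta|^4$. Hence $y=|\Delta|^2/\varrho^2$ satisfies
$$\dot y+\frac{|G-\widetilde G|^2+2g^2}{\varrho^2}\le\frac{2f^2}{\varrho^2}+\frac{\varrho^2y^2}4.$$
We have $y(t_0)\le1$ and $\int^t\varrho^2\le\varrho(t)^2/(2\lambda_0)$. While $y\le4$, the right side therefore integrates to at most $5/2$, so $y$ never reaches $4$. This gives the first two bounds. Cauchy–Schwarz gives the third. ∎

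We use three further facts.

**(F1)** Since $\dot{\mathcal L}=-|\dot\Theta|^2$, we have $|\Theta(t+r)-\Theta(t)|^2\le r\mathcal L(\Theta(t))$.

**(F2)** The matrix $W^\top W-HH^\top$ is conserved. If $\Theta(0)=\varepsilon\Theta_0$, it follows that $|v^\top Z|^2\ge|W^\top v|^4-C\varepsilon^2|W^\top v|^2$ for every unit vector $v$.

**(F3)** The computation behind (3) holds for any two points, and $G$ is bounded. So $\mathcal L+C|\Theta|^2$ is convex, with $C$ depending only on the class sizes. Over bounded time intervals, initial errors and forcing errors in (2) are thus amplified by a bounded factor. Also, for every point $B$,
$$\mathcal L(\Theta(t+1))\le\mathcal L(B)+C|\Theta(t)-B|^2.$$
To see this, integrate $\frac12\frac d{dt}|\Theta-B|^2\le\mathcal L(B)-\mathcal L(\Theta)+C|\Theta-B|^2$ and use that the loss decreases. This is the standard evolution variational inequality argument (Ambrosio et al., 2008).

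### A.2 Proof of Lemma 2

Take minority classes $j,l$ with examples $i,i'$, and put $D=|w_j-w_l|^2+|h_i-h_{i'}|^2$. Then
$$\begin{aligned}\tfrac12\dot D&=2\langle w_j-w_l,h_i-h_{i'}\rangle-\langle P_{j:}-P_{l:},Z_{j:}-Z_{l:}\rangle-\langle P_{:i}-P_{:i'},Z_{:i}-Z_{:i'}\rangle\\&\le D-|P_{j:}-P_{l:}|^2-|P_{:i}-P_{:i'}|^2.\end{aligned}$$
For two examples of the same class, similarly, $\frac12\frac d{dt}|h_i-h_{i'}|^2\le-|P_{:i}-P_{:i'}|^2$.

The quantity $|\Theta^\perp|^2$ is a positive combination of these squared distances. With $q=\|(\mathcal G-\mathcal G_0)\Pi_{\mathcal S^\perp}\|$, we obtain
$$\tfrac12\tfrac d{dt}|\Theta^\perp|^2\le|\Theta^\perp|^2-cq^2.$$
This proves the monotonicity and gives $\int_0^\infty e^{-2t}q^2\le C\varepsilon^2$.

The matrix $\mathcal G_0$ preserves $\mathcal S^\perp$, where its eigenvalues lie in $\{-1,0,1\}$. By variation of constants, the left side of (4) is at most $\int_0^Te^{T-t}q\,|\Theta x|\,dt$. Apply Cauchy–Schwarz. ∎

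At a symmetric point $q=0$, so $\mathcal G$ preserves $\mathcal S$ and equals $\mathcal G_0$ on $\mathcal S^\perp$.

### A.3 The small-loss regime

Write $\mu_{ij}=Z_{y_ii}-Z_{ji}$ for the margins, where $j\ne y_i$. We treat three cases together.

1. On an arbitrary trajectory, $\ell=\mathcal L$ and all pairs $(i,j)$ are *relevant*.
2. On a symmetric trajectory, $\ell$ is the coarse loss. A pair is relevant unless $y_i$ and $j$ are both minority classes.
3. On the trajectory of Lemma 6, $\ell$ is the loss of the examples in the block $A$. The relevant pairs are those involving these examples.

In each case $\mathcal L-\ell$ is constant, and irrelevant margins vanish. Also $\ell=-\sum_i\log(1-q_i)$, where $q_i$ sums $P_{ji}$ over the relevant pairs, and $|\dot\Theta|\le C\ell|\Theta|$. In case 2, $\|\mathcal G|_{\mathcal S}\|\le2\ell$. Set
$$u=\log\frac1{2ek\ell}.$$

**Lemma 3.** *If $u(t_0)\ge1$, then for $t\ge t_0$ all relevant margins exceed $u$, the ratio $u/|\Theta|^2$ is nondecreasing, and*
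$$\langle G,Z\rangle\ge\ell u,\qquad \frac{4\ell u^2}{|\Theta|^2}\le\dot u\le C\ell|\Theta|^2.\tag{6}$$
*If also $|\Theta(t_0)|\le\Lambda$, then*
$$\log\frac{t-t_0}{C\Lambda^2}\le u(t)\le C\big(\Lambda^2+\log(1+t-t_0)\big),\qquad \int_{t_0}^t\ell\le\Lambda^2\log u(t).\tag{7}$$

*Proof.* For a relevant pair, $P_{y_ii}\ge1/(2k)$ and $P_{ji}\le\ell$. Hence $u+1\le\mu_{ij}\le|\Theta|^2$. Since $\sum_iq_i\ge\ell(1-\ell)$,
$$\langle G,Z\rangle=\sum P_{ji}\mu_{ij}\ge(u+1)\ell(1-\ell)\ge\ell u.$$
Put $\rho=|\Theta|$. Then $\rho\dot\rho=2\langle G,Z\rangle\ge2\ell u$, and
$$\dot u=|\dot\Theta|^2/\ell\ge\dot\rho^2/\ell\ge2u\dot\rho/\rho.$$
This gives the monotonicity and (6). If $\rho(t_0)\le\Lambda$, then $\rho^2\le\Lambda^2u$, so $4\ell u/\Lambda^2\le\dot u\le C\Lambda^2e^{-u/2}$. Integration gives (7). ∎

After a late transition, $u/|\Theta|^2$ is small. The next lemma shows that it recovers.

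**Lemma 4.** *Consider case 1 or 2, with $\Lambda\to\infty$. Divide all pairs $(i,j)$ into old and new pairs. Let $B$ be a point with $|B|\le C\Lambda$ whose old margins are at least $c\Lambda^2$. Suppose that $u(t_0)\ge2$ and $|\Theta(t_0)-B|\le C$.*

*Suppose also that at each $t\ge t_0$ there is a matrix $V$ with*
$$|V|\le|\Theta-B|+C|\Theta-B|^2/\Lambda,\qquad \partial_V\mu_{ij}=2\mu_{ij}\ \text{ for all new pairs}.$$
*Then $|\Theta(t)|^2\le C(\Lambda^2+u(t))$ for all $t\ge t_0$.*

*Proof.* Let $D(t)=1+|\Theta(t_0)-B|+\int_{t_0}^t|\dot\Theta|$. Fix a small $c_1>0$, and consider the times at which $D\le c_1\Lambda$ and $u\le c_1\Lambda^2$. At these times the old margins are at least $c\Lambda^2/2$, so the old pairs carry probability $o(\ell/\Lambda^2)$. Consequently
$$\langle\dot\Theta,V\rangle=\sum P_{ji}\,\partial_V\mu_{ij}=2\langle G,Z\rangle+o(\ell)\ge2\ell(u-1).$$
Since $\dot u=|\dot\Theta|\dot D/\ell$,
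$$\frac{\dot u}{u-1}\ge\frac{2\dot D}{D(1+CD/\Lambda)}\ge2\Big(\frac1D-\frac C\Lambda\Big)\dot D.$$
Thus $u-1\ge cD^2$. When one of the two restrictions first fails, we therefore have $u\ge c\Lambda^2$. Up to that time $|\Theta|\le C\Lambda$, and afterwards $u/|\Theta|^2$ is nondecreasing. ∎

## B The majority transition

### B.1 Leaving the origin

The nonlinearity $N(\Theta)=(\mathcal G-\mathcal G_0)\Theta$ has Lipschitz constant $O(r^2)$ on the ball of radius $r$. Let the columns of $\Xi$ lie in the top eigenspace of $\mathcal G_0$. For $t_0$ sufficiently negative,
$$\Theta(t)=e^{\sqrt Rt}\,\Xi+\int_{-\infty}^te^{(t-r)\mathcal G_0}N(\Theta(r))\,dr\tag{8}$$
defines a contraction on a ball in the norm $\sup_{t\le t_0}e^{-\sqrt Rt}|\Theta(t)|$. Denote its fixed point, continued by GF, by $\Theta^\Xi$.

This trajectory is locally Lipschitz in $\Xi$ for that norm, and equals $e^{\sqrt Rt}\Xi+O(e^{3\sqrt Rt})$ as $t\to-\infty$. It lies in every flow-invariant linear space containing $\Xi$. In particular, it is symmetric, its classifiers sum to zero, and its rows lie in the row space of $\Xi$.

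**Lemma 5.** *Let $\Theta^{\rm sh}(t)=\Theta(L/\sqrt R+t)$ and $\delta=\varepsilon^{1-\sigma_0/\sqrt R}$. For each fixed $t_2$,*
$$|\Theta^{\rm sh}(t)|\le Ce^{\sqrt Rt},\qquad |\Theta^{\rm sh}(t)-\Theta^{\Xi_+}(t)|\le C\delta\qquad(t\le t_2).$$
*For sufficiently negative fixed $t_0$ and unit $x\in\ker\Xi_+$,*
$$\Theta^{\rm sh}(t_0)x=\delta e^{\sigma_0t_0}\big(\Xi_0x+O(e^{2\sqrt Rt_0})+o(1)\big).$$
*If also $\Xi_0x=0$, then $|\Theta^{\rm sh}(t)x|\le\delta^{1+c}$ for $t\le t_0$.*

*Proof.* By (F3), it suffices to work up to $t_0$. The first bound follows from $\frac d{dt}|\Theta|\le(\sqrt R+C|\Theta|^2)|\Theta|$.

Put $t_1=-L/\sqrt R$. Suppose that $|\dot y-\mathcal G_0y|\le Ce^{2\sqrt Rt}|y|$ and $|e^{(t-t_1)\mathcal G_0}y(t_1)|\le Me^{\sigma t}$ on $[t_1,t_0]$, with $\sigma\ge0$. Variation of constants gives
$$|y(t)-e^{(t-t_1)\mathcal G_0}y(t_1)|\le Ce^{(\sigma+2\sqrt R)t}\sup_{r\le t}e^{-\sigma r}|y(r)|.$$
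For $t_0$ sufficiently negative, the supremum is therefore at most $2M$.

Apply this to $y=\Theta^{\rm sh}-\Theta^{\Xi_+}$, for which $y(t_1)=\varepsilon(\Theta_0-\Xi_+)+O(\varepsilon^3)$, and to $y=\Theta^{\rm sh}x$. In both cases take $\sigma=\sigma_0$ and $M=C\delta$. If $\Xi_0x=0$, take for $\sigma$ the next eigenvalue of $\mathcal G_0$, with $M=C\varepsilon^{1-\sigma/\sqrt R}$. ∎

### B.2 The aligned limit trajectory

Here and in App. C, $A$ is a block of $p\ge2$ classes of size $R$. The remaining classes are the $k$ minority classes and at most one intermediate class, of size $\nu\in(1,R]$. We allow $\nu=R$ for use in Thm. 3(a). If there is no intermediate class, its coordinates are omitted below.

Let $G_\infty$ be $\widehat Z$ with the columns of $A$ set to zero, and compute $\sigma_*$ by setting the sizes in $A$ to zero.

Let $\mathcal S_0\subset\mathcal S$ consist of the vectors that are constant on each of the three groups and whose classifier entries sum to zero. Write $(a,b,z)$ for their classifier entries on $A$, the intermediate class and the minority classes. Write $(\alpha,\beta,\zeta)$ for the corresponding feature entries. Thus $pa+b+kz=0$.

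**Lemma 6.** *Let $\Xi$ be supported on $A$, with row space $E$ of dimension $p-1$. Suppose its classifier Gram matrix is invariant under a group acting transitively on $A$. Then $\widetilde\Theta=\Theta^\Xi$ has the following properties.*

*(i) Its rows outside $A$ vanish. Each permutation $\pi$ in the group acts on its rows as an orthogonal map $O_\pi$ of $E$. These maps have no common nonzero fixed vector.*

*(ii) On each half-line $[t_0,\infty)$, $s_{p-1}(\widetilde W)\ge c$. As $t\to\infty$, we have $\widetilde G=G_\infty+O(1/t)$ and $|\widetilde\Theta|^2=O(\log t)$, and the examples in $A$ have margins at least $c\log t$.*

*(iii) $\widetilde{\mathcal G}$ preserves $\mathcal S_0$. For some $\chi(t)\in(0,1]$, the equation $\dot\xi=\widetilde{\mathcal G}\xi$ on $\mathcal S_0$ is*
$$(\dot\alpha,\dot\beta,\dot\zeta)=(\chi a,b,z),\qquad(\dot a,\dot b,\dot z)=(R\chi\alpha,\nu\beta,\zeta)-\frac{pR\chi\alpha+\nu\beta+k\zeta}K(1,1,1).\tag{9}$$

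*Proof.* Let $\xi_j$ be the classifier rows of $\Xi$. Invariance of their Gram matrix defines $O_\pi\xi_j=\xi_{\pi(j)}$. The average of these maps is zero, by transitivity and $\sum_j\xi_j=0$.

Consider the linear space of points with rows in $E$, zero outside $A$, such that $w_{\pi(j)}=O_\pi w_j$ and $h_i=w_{y_i}/\sqrt R$. At such a point, all examples in $A$ have the same softmax normalizer $S$, and $S\ge K$ by Jensen's inequality. The matrix $Q_{jl}=e^{\langle w_j,w_l\rangle/\sqrt R}/S$, for $j,l\in A$, is symmetric with row sums $1-(K-p)/S$. The other examples have uniform softmax outputs.

The rows outside $A$ have zero velocity, since $\sum_jw_j=0$ and $\sum_ih_i/S=0$. On $A$, we have $\dot W=\sqrt R(I-Q)W$ and $\dot h_i=\dot w_{y_i}/\sqrt R$. The space is therefore invariant, which proves (i). Substituting these softmax outputs gives (iii), with $\chi=K/S$.

Since $I-Q\succeq0$, the matrix $\widetilde W^\top\widetilde W$ is nondecreasing, so $s_{p-1}(\widetilde W)\ge c$. For an example $i$ of class $l\in A$, this gives
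$$|\dot h_i|\ge c\operatorname{dist}(e_l-Q_{:l},\mathbb R\mathbf 1)\ge c(1-Q_{ll}).$$
Thus $\int^\infty(1-Q_{ll})^2<\infty$. The loss on $A$ is decreasing, so it tends to zero. Lemma 3 gives the rest of (ii). ∎

## C The majority–minority transition

### C.1 Linear growth

On $\mathcal S$, the limit of $\widetilde{\mathcal G}$ has the simple top eigenvalue $\sigma_*$. Its unit eigenvector $e_*\in\mathcal S_0$ is a positive multiple of the vector with
$$(a,b,z)=\Big(\frac1{\sigma_*^2},\frac1{\sigma_*^2-\nu},\frac1{\sigma_*^2-1}\Big),\qquad(\alpha,\beta,\zeta)=\frac{(0,b,z)}{\sigma_*}.$$
Here $1<\sigma_*^2<\nu$ if there is an intermediate class, and $\sigma_*<1$ otherwise.

Fix $t_0$, and let $\lambda(t)$ be the top eigenvalue of $\widetilde{\mathcal G}(t)$ on $\mathcal S$. It is positive and tends to $\sigma_*$, so it is bounded away from zero on $[t_0,\infty)$. Perturbation of a simple eigenvalue gives $\lambda=e_*^\top\widetilde{\mathcal G}e_*+O(t^{-2})=\sigma_*+O(1/t)$.

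Let $\mathcal K\subset\mathcal S_0$ be the open cone on which the coordinates
$$\alpha,\qquad X_1=pa=-(b+kz),\qquad Y_1=-(\beta+k\zeta),\qquad X_2=z-b,\qquad Y_2=\zeta-\beta$$
are positive. Without an intermediate class, omit $X_2$ and $Y_2$.

**Lemma 7.** *Let $\psi\in\mathcal S$ solve $\dot\psi=(\widetilde{\mathcal G}-\lambda)\psi$. Then $|\psi|$ is nonincreasing, and the following hold.*

*(i) If $\Pi_{\mathcal S_0}\psi(t_0)$ lies in a fixed compact subset of $\mathcal K$, then $\langle e_*,\psi(t)\rangle\ge c$ for all $t\ge t_0$.*

*(ii) If $\psi(t_1)=e_*$ with $t_1$ large, then $\psi(t)=e_*+O(1/t_1)$ for all $t\ge t_1$.*

*Proof.* Monotonicity follows from $\widetilde{\mathcal G}\preceq\lambda$ on $\mathcal S$. Write $\psi=\phi e_*+\psi_\perp$, and put $r=|\psi_\perp|/\phi$ when $\phi>0$. For large $t$, the spectral gap gives
$$\dot r\le-cr+C(1+r^2)/t,\qquad |\tfrac d{dt}\log\phi|\le C(t^{-2}+r/t).$$
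If $r(t_1)\le C_1$, with $t_1$ large in terms of $C_1$, it follows that
$$r(t)\le C\big(r(t_1)e^{-c(t-t_1)}+1/t\big),\qquad \phi(t)=\phi(t_1)(1+O(1/t_1)).\tag{10}$$
This proves (ii).

For (i), we may project onto the invariant space $\mathcal S_0$, where $\psi$ is a positive multiple of a solution $\xi$ of (9). In the cone coordinates, (9) becomes
$$\dot\alpha=\chi X_1/p,\qquad \dot Y_1=X_1,\qquad \dot Y_2=X_2,$$
$$\dot X_1=\frac pK\big[(K-p)R\chi\alpha+Y_1-(\nu-1)\beta\big],\qquad \dot X_2=Y_2-(\nu-1)\beta.$$
If the intermediate class is present, $-\beta=(Y_1+kY_2)/(k+1)$. All coefficients are thus nonnegative, and every coordinate increases. Also $\dot\alpha\le\dot Y_1/p$, so $\alpha\le CY_1$.

The cone coordinates of $e_*$, marked by stars, are positive except for $\alpha^*=0$. With an intermediate class,
$$\langle e_*,\xi\rangle=\frac{X_1^*X_1}p+\frac{X_1^*X_1+kX_2^*X_2+Y_1^*Y_1+kY_2^*Y_2}{k+1}+(\nu-1)\beta^*\beta.$$
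Without one, this inner product is $(1/p+1/k)X_1^*X_1+Y_1^*Y_1/k$. In both cases $\langle e_*,\xi\rangle\ge c|\xi|$ at all times. Now apply (10) at a large fixed $t_1$. ∎

### C.2 The nonlinear transition

**Proposition 1.** *Let $\varrho(t)=\delta\exp\int_{t_0}^t\lambda$. Consider trajectories indexed by $\delta\to0$ such that:*

- *(H1) $|\Theta(t_0)-\widetilde\Theta(t_0)|\le C\delta$.*
- *(H2) For a unit vector $x_0\perp E$, $\Pi_{\mathcal S_0}\Theta(t_0)x_0/\delta$ stays in a compact subset of $\mathcal K$.*
- *(H3) $|\Theta^\perp(t)|\le\delta^c\varrho(t)$ while $\varrho(t)\le1$.*

*Then there is a time $t_*=(1+o(1))\log(1/\delta)/\sigma_*$ with the following properties.*

*(i) On $[t_0,t_*]$, we have $|\Theta-\widetilde\Theta|\le C\varrho\le C$ and $\int|G-\widetilde G|\le C$.*

*(ii) Some symmetric point whose coarse loss has $u\ge3$ lies within $C|\Theta^\perp(t_*-1)|$ of $\Theta(t_*)$.*

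*(iii) If $x$ is a unit vector with $|\Theta(t_0)x|\le\delta^{1+c}$, then $|\Theta x|\le\delta^{c'}$ on $[t_0,t_*]$ for some $c'>0$.*

*Proof.* **Step 1: linear approximation.** Fix a small $\kappa>0$ and define $T$ by $\varrho(T)=\kappa$. Then $T\sim\log(1/\delta)/\sigma_*$. Put $\Delta=\Theta-\widetilde\Theta$. Apply Lemma 1 with envelope $C\varrho$, with $f=|\Theta^\perp|$, and with $g^2=\langle(\lambda-\widetilde{\mathcal G})\Delta^{\mathcal S},\Delta^{\mathcal S}\rangle$. On $[t_0,T]$, with constants independent of $\kappa$,
$$|\Delta|\le C\varrho,\qquad \int_{t_0}^t|G-\widetilde G|\le C\varrho(t),\qquad \int\frac{|G-\widetilde G|^2+g^2}{\varrho^2}\le C.\tag{11}$$
For a unit vector $x$, the function $\psi=\Theta^{\mathcal S}x/\varrho$ satisfies
$$\big|\dot\psi-(\widetilde{\mathcal G}-\lambda)\psi\big|\le|G-\widetilde G|\,(|\psi|+\delta^c).\tag{12}$$
Gronwall's inequality gives (iii) up to time $T$.

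If $x\perp E$, then $\Theta x=\Delta x$, so $\psi$ is bounded. By (11) and (12), $\psi(t)$ is then within $O(\varrho(t))$ of the linear solution of Lemma 7 that agrees with it at any chosen earlier time.

**Step 2: the new feature direction is orthogonal to $E$.** By (11), there is $t_1\in[T/3,T/2]$ at which $|G-\widetilde G|+g=o(\varrho)$. Also $\varrho(t_1)=o(1)$. The spectral gap and (H3) give
$$\Delta(t_1)=\varrho(t_1)\big(e_*v^\top+o(1)\big),\qquad |v|\le C.$$
Step 1, (H2) and Lemma 7(i) give $\langle v,x_0\rangle\ge c$.

Let $i$ be a minority example. Its softmax output on $\widetilde\Theta$ is uniform, so its centered logits on $\Theta(t_1)$ are $o(\varrho)$. They also equal $\widetilde Wh_i+O(\varrho^2)$. Lemma 6(ii) yields $\Pi_Eh_i=o(\varrho)$. Since $e_*$ has a nonzero entry at $i$, we get $\Pi_Ev=o(1)$. We may therefore take $v\perp E$.

Let $\Theta^*$ be the trajectory with $\Theta^*(t_1)=\widetilde\Theta(t_1)+\varrho(t_1)e_*v^\top$. It also satisfies (11) and (12), starting from $t_1$. By (3),
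$$\tfrac12\tfrac d{dt}|\Theta-\Theta^*|^2\le\big(\lambda+|G-\widetilde G|+|G^*-\widetilde G|\big)|\Theta-\Theta^*|^2+|\Theta^\perp|^2.$$
Hence $|\Theta(T)-\Theta^*(T)|=o(1)$.

**Step 3: separation of the groups.** Put $x=v/|v|$. The trajectory $\Theta^*$ is symmetric and has rows in $E\oplus\mathbb Rx$. Each $\pi$ acts on it as $O_\pi\oplus1$, since GF commutes with both actions. By Lemma 6(i), its rows outside $A$ are multiples of $x$, and $\Theta^*x\in\mathcal S_0$. Step 1 and Lemma 7(ii) give
$$\Theta^*(T)x=\kappa|v|\big(e_*+O(\kappa)+o(1)\big).$$
Fix $\kappa$ small. This vector then lies in a compact subset of the region
$$z>a>b,\qquad \zeta>0>\beta.\tag{13}$$
Without an intermediate class, replace $x$ by $-x$ and omit $b,\beta$.

On an interval $[T,T+t_3]$ of fixed length, $|\Theta^*-\widetilde\Theta|$ is bounded. The examples in $A$ thus have margins at least $c\log T-C\sqrt{\log T}$, and their loss and residuals are $o(1)$. It follows that $(a,b,z,\beta,\zeta)$ is within $o(1)$ of a solution of GF in dimension one, with the examples in $A$ deleted.

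This last flow preserves (13). Classes with equal classifiers receive equal probabilities, so $\dot z-\dot a=\zeta>0$ at $z=a$, and $\dot a-\dot b=-\nu\beta>0$ at $a=b$. While the order holds, $\zeta$ increases and $\beta$ decreases.

Let $q_-$ and $q_\nu$ be the probabilities that a minority and an intermediate example assign outside their own groups. In (13), we have $\dot z\ge\zeta q_-$ and $-\dot b\ge\nu|\beta|q_\nu$. The coarse loss of this flow is bounded, and therefore obeys
$$\dot\ell\le-c(q_-^2+q_\nu^2)\le-c\ell^2.$$
For a sufficiently large fixed $t_3$, the coarse loss of $\Theta^*(T+t_3)$ thus has $u\ge4$.

Set $t_*=T+t_3+1$. By (F3), $\Theta^{\mathcal S}(T+t_3)$ is within $o(1)$ of $\Theta^*(T+t_3)$. Running GF from $\Theta^{\mathcal S}(T+t_3)$ for one unit of time gives the point in (ii), again by (F3). Statements (i) and (iii) extend from $T$ to $t_*$ because $t_*-T$ is bounded. ∎

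## D Proofs of Theorems 1 and 2

From now on, $\Theta(0)=\varepsilon\Theta_0$ and $\Lambda=\sqrt{\log L}$.

### D.1 The minority transition

**Proposition 2.** *Let $T_1\le(1-c)L$. Let $\widehat\Theta$ be a symmetric trajectory whose coarse loss $\hat\ell$ has $u(T_1)\ge2$. Suppose that, for a fixed subspace $F\subset\mathbb R^d$,*
$$|\widehat\Theta(T_1)|\le C\Lambda,\qquad |\Theta(T_1)-\widehat\Theta(T_1)|\le C\varepsilon e^{T_1},\qquad \sup_{t\le T_1}|\Theta(t)\Pi_F|\le\varepsilon^c.$$
*Fix a small $\kappa>0$ and put $T_2=L+\log\kappa$. On $[T_1,T_2]$, we have $|\Theta-\widehat\Theta|\le C\kappa$, $\int|G-\widehat G|\le C\kappa$ and $\int\hat\ell=o(L)$. Moreover,*
$$\Theta(T_2)\Pi_F=\kappa\,\Xi_-\Pi_F+O(\kappa^2)+o(1).\tag{14}$$

*Proof.* The bound on $\int\hat\ell$ follows from (7). Since $\|\widehat{\mathcal G}\|\le\max(1,2\hat\ell)=1$, Lemma 1 applies with $\lambda=1$ and $\varrho=C\varepsilon e^t$. It bounds both $|\Theta-\widehat\Theta|$ and $\int_{T_1}^t|G-\widehat G|$ by $C\varepsilon e^t$.

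For unit $x\in F$, Lemma 2 gives
$$\tfrac d{dt}|\Theta^{\mathcal S}x|\le\big(2\hat\ell+|G-\widehat G|\big)|\Theta^{\mathcal S}x|+C\varepsilon e^t|G-\widehat G|.$$
Apply Gronwall's inequality, using $\int\hat\ell=o(L)$ for the initial term and $2\hat\ell\le1$ for the forcing. This yields $|\Theta^{\mathcal S}x|\le\varepsilon^{c/2}+C(\varepsilon e^t)^2$. Hence $(\int_0^{T_2}|\Theta x|^2)^{1/2}\le C\kappa+o(1)$, and (4) gives (14). ∎

**Lemma 8.** *Let $\Theta_0$ be nondegenerate and aligned, with or without an intermediate class of size $\nu<R$. Then $\tau_0<1$. Prop. 1 applies to $\Theta^{\rm sh}$, with $A$ the majority classes, $\Xi=\Xi_+$ and $\delta=\varepsilon^{1-\sigma_0/\sqrt R}$. Prop. 2 applies with*
$$T_1=L/\sqrt R+t_*=(\tau_0+o(1))L,\qquad F=\ker\Xi_+\cap\ker\Xi_0.$$

*Proof.* The inequality $\tau_0<1$ is equivalent to $\sigma_0+\sigma_*(\sqrt R-1)>\sqrt R$. With an intermediate class, it follows from $\sigma_0,\sigma_*>1$. For step imbalance, it follows from $\sigma_0\ge(k\sqrt R+m)/K$ and $\sigma_*>m/K$.

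Lemma 5 gives (H1). The eigenvector of $\mathcal G_0$ for $\sigma_0$ has classifier entries $1/(n_j-\sigma_0^2)$, and its feature entries are the same numbers divided by $\sigma_0$. It therefore lies in $\mathcal K$. By nondegeneracy, $\Xi_0x_0$ is a positive multiple of it for some unit $x_0\in\ker\Xi_+$. Lemma 5 then gives (H2), once $t_0$ is sufficiently negative.

By Lemma 2, $\log(|(\Theta^{\rm sh})^\perp|/\varrho)$ is at most $(1-\sigma_0)L/\sqrt R+(1-\sigma_*)t+o(L)$. The affine part equals $(1-\sigma_0)L/\sqrt R$ at $t=0$, and $(\tau_0-1)L$ at $t=(\tau_0-1/\sqrt R)L$. Both are negative multiples of $L$, which proves (H3).

Start $\widehat\Theta$ at the point in Prop. 1(ii). The hypotheses of Prop. 2 follow from Prop. 1 and Lemmas 2, 5 and 6(ii). ∎

### D.2 Proof of Theorem 1

*Majority mode.* By Lemma 5, $Z=o(1)$ up to time $(1/\sqrt R-c)L$, for any $c>0$. Also $\Theta(L/\sqrt R)\to\widetilde\Theta(0)$, and $\Pi_+\widetilde Z(0)$ has rank $m-1$. This gives the first limit.

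*Majority–minority mode.* Since $\Pi_0\widetilde W=0$, Lemma 5 and Prop. 1(i) bound $|\Pi_0W|$ by a positive power of $\varepsilon$ up to time $(\tau_0-c)L$. There $|H|\le C\sqrt L$ by (F1), so $\Pi_0Z=o(1)$.

At time $T_1$, Prop. 1(ii) shows that a minority example's mean minority logit exceeds its mean majority logit by at least $3-o(1)$. Thus $\|\Pi_0Z(T_1)\|\ge c$.

*Minority mode.* For every direction, Lemma 2 and (F1) give $\|\Pi_-Z\|\le C\varepsilon e^t\sqrt{1+t}$. Hence
$$T_-(\eta)\ge L-O(\log L).\tag{15}$$
By nondegeneracy, $\Xi_-\Pi_F$ has rank $k-1$. For small fixed $\kappa$, (14) therefore gives $|W(T_2)^\top v|\ge c\kappa$ for every unit $v$ in the range of $\Pi_-$. By (F2), $s_{k-1}(\Pi_-Z(T_2))\ge c\kappa^2$.

Finally, $\tau_0-1/\sigma_0=(1-\sigma_0/\sqrt R)(1/\sigma_*-1/\sigma_0)>0$. ∎

### D.3 Proof of Theorem 2

Let $\xi_1,\dots,\xi_m$ be the majority classifier rows of $\Xi_+$, and put
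$$v=\sum_{j,l}\langle\xi_j,\xi_l\rangle^2\xi_l.$$
This is a polynomial in $\Theta_0$. For $m\ge3$ it is not identically zero, since $(\xi_j)=(2x,-x,-x,0,\dots)$ with $|x|=1$ gives $v=36x$. So $v\ne0$ for almost every direction.

Suppose $v\neq0$. We claim that the common minority classifier $w_-$ of $\Theta^{\Xi_+}$ is not identically zero. Assume that it is. The common minority feature $h_-$ then has nonincreasing norm, by monotonicity of the softmax and $\mathbf 1^\top W=0$. It vanishes at $-\infty$, so $h_-\equiv0$.

Let $h_l$ and $S_l$ be the feature and the softmax normalizer of majority class $l$. The equation $\dot w_-=0$ becomes
$$\sum_lh_l/S_l=0.\tag{16}$$
Put $\theta=e^{\sqrt Rt}$ and $\bar h=\sum_lh_l$. As $t\to-\infty$,
$$w_j=\theta\xi_j+O(\theta^3),\qquad h_l=\frac{\theta\xi_l}{\sqrt R}+O(\theta^3),\qquad S_l=K+\frac{\theta^4}{2R}\sum_j\langle\xi_j,\xi_l\rangle^2+O(\theta^6).$$
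Thus (16) gives $\bar h=\theta^5v/(2KR^{3/2})+O(\theta^7)$.

On the other hand, $\dot{\bar h}=-\sum_{j,l}w_je^{\langle w_j,h_l\rangle}/S_l$. Expand the exponential. The constant term vanishes because $\sum_jw_j=0$, and the linear term vanishes by (16). Hence $\dot{\bar h}=-\theta^5v/(2KR)+O(\theta^7)$. Integration gives $\bar h=-\theta^5v/(10KR^{3/2})+O(\theta^7)$. The two expansions force $v=0$, a contradiction.

So $w_-(t_2)\ne0$ for some $t_2$, and then $\Pi_0W\ne0$ at $\Theta^{\Xi_+}(t_2)$. Lemma 5 and (F2) give $T_0\le L/\sqrt R+t_2$ for small $\eta$. The same argument bounds $T_+$, since $\Xi_+\ne0$.

The bound $|\Theta^{\rm sh}(t)|\le Ce^{\sqrt Rt}$ gives the matching lower bounds, and (15) bounds $T_-$. Finally, $\Theta^{\Xi_+}$ has rank at most $m-1$, so $s_m(Z(T_0))\to0$ by Lemma 5. ∎

## E Proof of Theorem 3

### E.1 Separating the groups at deficient rank

In each case, we verify the hypotheses of Prop. 2 and the two bounds
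$$|\widehat\Theta|^2\le C(\Lambda^2+u),\qquad \int_0^{T_2}\|G\|_*\,dt\le(K-1-c_0+o(1))L,\tag{17}$$
for some $c_0>0$. Here $u$ refers to the coarse loss of $\widehat\Theta$.

**Case (a).** Let $A$ consist of $p=m-1$ majority classes. Treat the last majority class as intermediate, with $\nu=R$. Choose $\Xi$ as in Lemma 6, with classifier rows forming a regular simplex, and choose a unit vector $x_0\perp E$. Let $\xi$ be the top eigenvector of $\mathcal G_0$ with $(a,b,z)=(1,-p,0)$. It lies in $\mathcal K$.

Consider the trajectories $\Theta^{\Xi+\delta\xi x_0^\top}$. They satisfy (H1) by Lipschitz dependence, and (H3) by symmetry. Lipschitz dependence also bounds their $x_0$-columns by $C\delta e^{\sqrt Rt}$. Multiplying (8) by $x_0$ then shows that this column equals $\delta e^{\sqrt Rt_0}(\xi+O(e^{2\sqrt Rt_0}))$ at $t_0$. This gives (H2) for sufficiently negative $t_0$.

By Prop. 1, for some fixed $\delta>0$ the coarse loss reaches $u\ge3$ at a finite time $t_2$. By continuity, $\Theta^{\Xi_+}(t_2)$ has $u>2$ for all $\Xi_+$ in an open neighborhood $\mathcal U$ of $\Xi+\delta\xi x_0^\top$. We take $\mathcal U$ small enough that its elements have rank $m-1$.

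Now let $\Theta_0$ have $\Xi_+\in\mathcal U$. By Lemmas 2 and 5, Prop. 2 applies with
$$T_1=L/\sqrt R+t_2,\qquad \widehat\Theta(T_1)=\Theta^{\mathcal S}(T_1),\qquad F=\ker\Xi_+.$$
Since $|\widehat\Theta(T_1)|\le C$, Lemma 3 gives the first bound in (17).

Up to $T_1$, we have $\int|G-\widehat Z|\le C$ and $\|\widehat Z\|_*=(m-1)\sqrt R+\sigma_0+k-1$. After $T_1$, we have $\|\widehat G\|_*\le k-1+C\hat\ell$. By Prop. 2, the integral in (17) is at most $(K-2+\sigma_0/\sqrt R+o(1))L$, as required.

**Case (b).** Let $\Theta_0$ be nondegenerate. It is aligned because $m=2$, so Lemma 8 applies.

Let $\sigma_0'<\sigma_0$ and $\sigma_*'<\sigma_*$ be the other roots of the two versions of (1). Between $L/\sqrt R$ and $T_1$, we have $\int|G-G_\infty|=O(\log L)$ and $\|G_\infty\|_*=\sigma_*+\sigma_*'+k-1$. The other two intervals are treated as in case (a). Since $\sigma_0/\sqrt R+\sigma_*(\tau_0-1/\sqrt R)=1$, the integral in (17) is at most
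$$\Big(K-2+\frac{\sigma_0'}{\sqrt R}+\sigma_*'\Big(\tau_0-\frac1{\sqrt R}\Big)+o(1)\Big)L.$$
The two terms containing primes sum to less than one.

For the first bound in (17), apply Lemma 4 to $\widehat\Theta$ with $B=\widetilde\Theta(t_*)$. The old pairs are those with a majority example. The majority classifiers of $B$ are $\pm\omega$, where $\omega$ spans $E$ and $|\omega|\ge c\Lambda$ by Lemma 6(ii).

Let $V$ have classifier rows $(I-\Pi_E)w_j$, feature rows $(I+\Pi_E)h_i$ outside the majority, and zero majority feature rows. Then $\partial_V\mu_{ij}=2\mu_{ij}$ for the new pairs. Put $D=|\widehat\Theta-B|$. For an example $i$ outside the majority, nonnegativity of its margins gives $\pm\langle\omega,h_i\rangle\le2D^2$. So $|\Pi_Eh_i|\le CD^2/\Lambda$, and $|V|\le D+CD^2/\Lambda$.

### E.2 A condition on the minority block

Let $k\ge2$, and let $\vartheta>0$ be a small constant, chosen in App. E.3 in terms of the class sizes alone. Call $\Theta_0$ *regular* if there are $a>0$ and a matrix $\Xi^*$ such that:

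- the columns of $\Xi^*$ lie in the eigenspace of $\mathcal G_0$ for $1$, and its rows lie in $F$;
- its classifier Gram matrix is $a^2\Pi_-$;
- $|\Xi_--\Xi^*|<\vartheta a$.

In case (a), $F$ depends continuously on $\Xi_+\in\mathcal U$ and has dimension at least $k-1$. The regular directions with $\Xi_+\in\mathcal U$ therefore form a nonempty open set.

In case (b), expand a Gaussian $\Theta_0$ in an orthonormal eigenbasis of $\mathcal G_0$. The $k+1$ coefficient rows of $\Xi_+,\Xi_0,\Xi_-$ are independent standard Gaussian vectors in $\mathbb R^d$. Their Gram matrix divided by $d$ tends to the identity in probability. By Gram–Schmidt, the probability of regularity tends to one.

It remains to prove that the directions of App. E.1 are delayed if they are regular, or if $k=1$.

### E.3 Fitting the minority classes

We find a time $T_3=L+O(1)$ such that the full loss satisfies
$$u(T_3)\ge2,\qquad |\Theta(T_3)|\le C\Lambda,\qquad |\Theta(t)|^2\le C(\Lambda^2+u(t))\quad(t\ge T_3).\tag{18}$$
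By (7) and (17), $\widehat\Theta(T_2)$ has norm $O(\Lambda)$ and relevant margins at least $\Lambda^2/2$. At any point within bounded distance of it, the same margins are at least $\Lambda^2/4$. If $k=1$, all margins are relevant, so Lemma 3 gives (18) with $T_3=T_2$.

Let $k\ge2$. Rescale $\varepsilon$ and $\Theta_0$ so that $a=1$, which shifts $L$ by a constant. Put $B=\Theta^{\mathcal S}(T_2)\Pi_{F^\perp}$.

**Position at time $T_2$.** The function $e^{-t}|\Theta^\perp(t)|/\varepsilon$ is nonincreasing. At each fixed $t$, it converges as $\varepsilon\to0$ to $e^{-t}|e^{t\mathcal G_0}\Theta_0^\perp|$, which tends to $|\Xi_-|$ as $t\to\infty$. Hence $|\Theta^\perp(T_2)|\le\kappa|\Xi_-|+o(1)$. Subtracting the part described by (14) gives
$$|\Theta^\perp(T_2)\Pi_{F^\perp}|^2\le\kappa^2|\Xi_-\Pi_{F^\perp}|^2+O(\kappa^3)+o(1).$$
Together with (14) and regularity, this shows that for sufficiently small $\kappa$,
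$$|\Theta(T_2)-B-\kappa\Xi^*|\le3\vartheta\kappa.\tag{19}$$
In particular, $B$ is within bounded distance of $\widehat\Theta(T_2)$.

**A reference trajectory.** Let $\gamma(y)=k/(e^{y^2}+k-1)$, and solve $\dot y=\gamma(y)y$ with $y(T_2)=\kappa$. The rows of $B$ and $\Xi^*$ are orthogonal. So, for bounded $y$, the residual at $B+y\Xi^*$ is $\gamma(y)\Pi_-$ on the minority block and zero elsewhere, up to $O(e^{-c\Lambda^2})$.

This curve therefore solves (2) up to $O(e^{-c\Lambda^2})$. By (F3), the trajectory $\Theta^*$ starting at $B+\kappa\Xi^*$ follows it to this accuracy on bounded intervals. Since $\gamma(y)\le\gamma(\kappa)<1$, we have $\|\mathcal G^*\|\le1$ there.

Choose $y_1$, depending only on $k$, so that the loss $k\log(1+(k-1)e^{-y_1^2})$ corresponds to $u\ge4$. Reaching $y_1$ takes time at most $\log(1/\kappa)+C_1$, where $C_1$ depends only on $k$.

Apply Lemma 1 with $\lambda=1$ and $\varrho=3\vartheta\kappa e^{t-T_2}$, using (19). For small $\vartheta$, it gives $|\Theta-\Theta^*|\le6\vartheta e^{C_1}$ when $y=y_1$. Let $T_3$ be one unit of time later. By (F3), $u(T_3)\ge2$ if $\vartheta$ is small in terms of the class sizes. By (F1), $|\Theta(T_3)-B|\le C$.

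**Recovering the margin.** We apply Lemma 4 with this $B$. The new pairs are those whose example and class both belong to the minority. The common minority feature $h_-$ of $B$ has $|h_-|\ge c\Lambda$, because its old margins are at least $c\Lambda^2$.

Let $\Pi$ project onto $h_-$, and let $\bar w$ be the current mean of the minority classifiers. Let $V$ have minority classifier rows $(I+\Pi)(w_j-\bar w)$, minority feature rows $(I-\Pi)h_i$, and zero rows elsewhere. Then $\partial_V\mu_{ij}=2\mu_{ij}$ for the new pairs.

With $D=|\Theta-B|$, positivity of the new margins gives $|\langle w_j-w_l,h_-\rangle|\le2D^2$ for all minority classes $j,l$. Thus $|V|\le D+CD^2/\Lambda$, and Lemma 4 proves (18).

### E.4 The last singular value

By (7) and (18), $\mathcal L(\Theta(2L))\le C\Lambda^2/L\le L^{-1/2}$, and $u(t)\le C\log t$ for $t\ge T_3$. By (6) and (18), $\dot u\ge c\mathcal Lu^2/(\Lambda^2+u)$. Since $\|G\|_*\le C\mathcal L$, it follows that
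$$\int_{T_3}^t\|G\|_*\le C(\Lambda^2+\log\log t).\tag{20}$$

Write $\Theta(t)=\varepsilon\Phi(t)\Theta_0$, where $\dot\Phi=\mathcal G\Phi$ and $\Phi(0)=I$. The $(K-1)$-th exterior power of $\Phi$ has a symmetric generator. Its top eigenvalue is the sum of the top $K-1$ eigenvalues of $\mathcal G$, which is at most $\|G\|_*$. Thus (17) and (20) give, for all $t\ge0$,
$$s_{K-1}(\Theta(t))^{K-1}\le C\varepsilon^{K-1}\exp\int_0^t\|G\|_*\le\varepsilon^{c_0-o(1)}\big(\log(t+3)\big)^C.$$
Finally, $s_{K-1}(Z)\le s_{K-1}(\Theta)|\Theta|$, and $|\Theta|^2\le C(L+\log(t+3))$ by (F1) and (18). For sufficiently small $c>0$, we conclude that $s_{K-1}(Z(t))\le\varepsilon^c$ for all $t\le\exp(\varepsilon^{-c})$. ∎
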